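# The exact decay of joint cumulants under physical dependence, and the critical gap of a portmanteau test for non-stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portmanteau test of Bai, Dette and Wu (2025) assumes an exponential moment and an $L^1$ dependence measure of order $\chi^j$. Its analysis uses the bound $\chi^{R/(2K(K-1))}$ for a joint cumulant of order $K$ whose time points span a range $R$. We show that the best exponent is $R/2$ for every $K\ge3$. More generally, under geometric $L^q$ dependence and $\nu>\max(q,K)$ moments, we determine the worst-case size of the cumulant at every configuration of time points, up to a power of $R$. A single stationary white noise is extremal at all configurations simultaneously.

As a consequence, the gap by which the test removes its fourth-order bias has the critical value $\frac34\log(n\tau/s^2)/\log(1/\chi)$, for $s$ lags and bandwidth $\tau$. Under mild conditions on the other tuning parameters and the trend estimate, a gap larger by $\varepsilon\log n$ removes this bias. A gap smaller by $\varepsilon\log n$ makes the bootstrap test reject a bounded white noise with probability tending to one. Finally, under the assumptions of the test, the summed absolute cumulants of order $K$ are at most $C^K(K!)^2$, and this growth is attained.

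## 1. Introduction

Bounds on joint cumulants are a basic tool for time series that are neither Gaussian nor linear (Brillinger, 1981). They are particularly important for white noise tests, because an uncorrelated series may have dependence of higher order, which enters the mean and the variance of a portmanteau statistic. We refer to Shao (2011) and Xiao and Wu (2011) for stationary series, and to Bücher, Dette and Heinrichs (2023) for locally stationary functional series.

Several authors have derived such bounds from the physical dependence measure of Wu (2005) or from related contraction conditions. Wu and Shao (2004, Proposition 2) obtain exponential decay, and Xiao and Wu (2011) and van Delft (2020) give conditions for summability. Bai, Dette and Wu (2025), henceforth BDW, extend the exponential bound to multivariate locally stationary functional series. Under an exponential moment and an $L^1$ dependence measure of order $\chi^j$, their Remark 3.1 states that
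$$|\mathrm{Cum}|\le C_K\,\chi^{R/(2K(K-1))},\tag{1.1}$$
where $K$ is the order and $R$ is the distance between the first and the last time point.

This work leaves three questions open. First, (1.1) is proved by cutting the time points at their largest spacing. This argument loses a factor $K-1$ in the exponent, as it does for mixing processes (Birr et al., 2017). Linear processes suffer no such loss (see, for example, Tang et al., 2026), and we know of no result that identifies the correct exponent for nonlinear ones. Second, BDW suppress fourth-order cumulants by discarding pairs of observations at most $M$ steps apart. They require $M>c\log n$ with an unspecified constant, and recommend $M=\lfloor(\log n)/5\rfloor$. Third, their argument treats the order $K$ as fixed.

In this paper we answer these questions by examples with matching upper bounds. Under the assumptions above, the exponent in (1.1) can be raised to $R/2$, up to a polynomial factor, and no further for any $K\ge3$. This is a special case of an exact formula that covers every configuration of time points, every dependence norm $L^q$ and every moment order $\nu>\max(q,K)$.

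The configuration matters for the test. Its bias involves the time points $(0,k,d,d+k)$ with $d>M$. The slowest decay occurs at $k=d/3$ and has order $\chi^{2d/3}$, which determines the critical gap. With the bandwidth orders given after BDW's Theorem 3.3, the recommended gap produces asymptotic size one whenever $\chi>e^{-9/4}\approx0.105$.

Our upper bound begins with the standard expansion of a cumulant into connected terms with finite memory; see Jirak (2026) for a recent use with partial sums. We estimate each term by the generalized Hölder inequality of Finner (1992). The choice of Hölder exponents is a linear program, and its dual solution specifies the rare events of the extremal process. Proving sharpness of such an inequality by duality is an idea from extremal combinatorics (Friedgut and Kahn, 1998). For increasing $K$ we use a one-dimensional cluster expansion in the spirit of Malyshev and Minlos (1991).

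## 2. Cumulants of multivariate locally stationary functional time series

### 2.1 The model

Let $(\eta_i)_{i\in\mathbb Z}$ be i.i.d. random elements and $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$. As in BDW, the observations are
$$\mathbf X_i(u)=\boldsymbol\mu(i/n,u)+\boldsymbol\epsilon_i(u),\qquad \boldsymbol\epsilon_i(u)=\mathbf H(i/n,u,\mathcal F_i),\qquad 1\le i\le n,\quad u\in[0,1].$$
The filter $\mathbf H=(H_1,\dots,H_p)^\top$ is centered and $p$ is fixed. Let $\mathcal F_j^*$ be $\mathcal F_j$ with $\eta_0$ replaced by an independent copy, and put
$$\delta_q(j)=\sup_{r,t,u}\|H_r(t,u,\mathcal F_j)-H_r(t,u,\mathcal F_j^*)\|_q .$$
Throughout, $\chi\in(0,1)$ is fixed. We use two sets of conditions.

**Assumption 2.1.** For given $1\le q<\nu\le\infty$, we have $\delta_q(j)\le A\chi^j$ for all $j\ge0$, and $\sup_{r,t,u}\|H_r(t,u,\mathcal F_0)\|_\nu\le B$.

**Assumption 2.2.**

1. $\delta_1(j)\le A\chi^j$ for all $j\ge0$, and $\sup_{r,t,u}\mathbb E\exp(t_0|H_r(t,u,\mathcal F_0)|)<\infty$ for some $t_0>0$.
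2. $\|H_r(t,u,\mathcal F_0)-H_r(t',u,\mathcal F_0)\|_2\le C|t-t'|$ for all $r,t,t',u$.

Assumption 2.2 consists of Definition 2.1 and Assumption 3.1(1) of BDW. Its second part is needed only in Section 4.

A *configuration* of order $K$ is a vector $\mathbf m\in\mathbb Z^K$, and its *range* is $R=\max_a m_a-\min_a m_a$. We study
$$\mathcal C(\mathbf m)=\sup\big|\mathrm{Cum}\big(H_{r_1}(t_1,u_1,\mathcal F_{m_1}),\dots,H_{r_K}(t_K,u_K,\mathcal F_{m_K})\big)\big|,$$
where the supremum is over all $r_a,t_a,u_a$. This quantity is invariant under shifts and permutations of $\mathbf m$. Except in sums over configurations, we therefore take $0=m_1\le\dots\le m_K=R$.

### 2.2 The exponent of a configuration

**Definition 2.1.** Put $\kappa=1/q-1/\nu$. For $\boldsymbol\ell\in\mathbb N_0^K$, let $I_a=\{m_a-\ell_a,\dots,m_a\}$. Call $\boldsymbol\ell$ *connected* if the graph joining $a$ and $b$ whenever $I_a\cap I_b\ne\emptyset$ is connected. Define
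$$W(\boldsymbol\ell)=\max\Big\{\sum_{a=1}^K\ell_ay_a:\ \mathbf y\in[0,1]^K,\ \sum_{a:\,x\in I_a}\Big(\frac1\nu+\kappa y_a\Big)\le1\ \text{ for all }x\in\mathbb Z\Big\}\tag{2.1}$$
and
$$\Lambda_{q,\nu}(\mathbf m)=\min\{W(\boldsymbol\ell):\boldsymbol\ell\text{ connected}\},\qquad \Lambda=\Lambda_{1,\infty}.$$

Here $I_a$ represents the innovations on which the $a$-th variable draws. We always assume $K<\nu$. A vector $\mathbf y$ with one entry $1-K/\nu$ and all others zero is feasible, and $\boldsymbol\ell=(0,\dots,0,R)$ is connected. Hence
$$W(\boldsymbol\ell)\ge(1-K/\nu)\max_a\ell_a,\qquad \Lambda_{q,\nu}(\mathbf m)\le R,\tag{2.2}$$
and the minimum is attained. For $(q,\nu)=(1,\infty)$, the indicator of any pairwise disjoint family of intervals is feasible. In particular, $\Lambda(0,R)=R$.

**Proposition 2.1.** *For $3\le K<\nu$, put*
$$\theta^*=\min\Big\{1,\ \frac{1-K/\nu}{\kappa},\ \frac{1-(K-1)/\nu}{2\kappa}\Big\}.\tag{2.3}$$
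*Then $\Lambda_{q,\nu}(\mathbf m)\ge\theta^*R$ for all $\mathbf m$. For every even $R$, equality holds at $(0,\dots,0,R)$ or at $(0,R/2,\dots,R/2,R)$.*

**Example 2.1 (The configurations of a portmanteau statistic).** For $1\le k\le d$,
$$\Lambda(0,k,d,d+k)=\min\{d,\max(2k,d-k)\}\ \ge\ 2d/3,\tag{2.4}$$
with equality on the right when $d=3k$.

To see this, let $\boldsymbol\ell$ be connected. If some $\ell_a\ge d$, then $W\ge d$. Otherwise $I_1$ can meet only $I_2$, and $I_4$ can meet only $I_3$. Connectedness then forces $\ell_2\ge k$, $\ell_3\ge d-k$ and $\ell_4\ge k$. Since $I_2$ and $I_4$ are disjoint, $W\ge\max(2k,d-k)$.

Conversely, $\boldsymbol\ell=(0,k,0,d)$ imposes $y_2+y_4\le1$, so $W\le d$. The choice $\boldsymbol\ell=(0,k,d-k,k)$ imposes $y_2+y_3\le1$ and $y_3+y_4\le1$, so $W\le\max(2k,d-k)$.

## 3. Main results

Our first result is the example. Its filter does not depend on $t$, $u$ or the sample size.

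**Theorem 3.1.** *Let $1\le q<\nu\le\infty$ and $\nu>3$. There is a real, centered, strictly stationary process $Z_i=H(\mathcal F_i)$ satisfying Assumption 2.1 with the following properties.*

1. *The $Z_i$ are uncorrelated and have positive variance.*
2. *All product moments $\mathbb E(Z_{m_1}\cdots Z_{m_K})$ with $K<\nu$ are nonnegative.*
3. *For every $K$ with $3\le K<\nu$ there is $c_K>0$ such that, for every configuration of order $K$,*
$$|\mathrm{Cum}(Z_{m_1},\dots,Z_{m_K})|\ge c_K(R+1)^{-2K^2}\chi^{\Lambda_{q,\nu}(\mathbf m)}.$$

The next theorem shows that no process in the class, stationary or not, has substantially larger cumulants.

**Theorem 3.2.** *(i) Under Assumption 2.1, for $2\le K<\nu$ and every configuration of order $K$,*
$$\mathcal C(\mathbf m)\le C(A+B)^K(R+1)^K\chi^{\Lambda_{q,\nu}(\mathbf m)}.$$
*The constant $C$ depends only on $K$, $\chi$ and a positive lower bound for $1-K/\nu$.*

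*(ii) Under Assumption 2.2(1), for every $K\ge2$,*
$$\mathcal C(\mathbf m)\le C_K(R+1)^{2K}\chi^{\Lambda(\mathbf m)}\le C_K(R+1)^{2K}\chi^{R/2}.$$

For $(q,\nu)=(1,\infty)$, the process $Z$ is bounded. Take $p$ independent copies of it as the coordinates of $\boldsymbol\epsilon_i(u)$, constant in $u$, and take $\boldsymbol\mu=0$. This model satisfies Definition 2.1, Assumptions 3.1 and 3.2, and the null hypothesis of BDW. Combining the two theorems with Proposition 2.1 gives the following answer to the first question.

**Corollary 3.1.** *Let $3\le K<\nu$. The bound $\mathcal C(\mathbf m)=O(\chi^{\theta R})$ holds for every process satisfying Assumption 2.1 if $\theta<\theta^*$. It fails for a stationary white noise satisfying that assumption if $\theta>\theta^*$. Under the assumptions of BDW, the same statements hold with $\theta^*=1/2$ for every $K\ge3$.*

**Remark 3.1.** For bounded processes, (2.3) gives $\theta^*=\min(1,q/2)$. Thus cumulants of all orders inherit the full exponential rate of $\delta_2$. In general, the order affects $\theta^*$ only through the limited number of moments. We do not determine the best powers of $R+1$.

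**Remark 3.2.** Geometric mixing does not give an exponent independent of $K$. Let the signs at times $g,2g,\dots,Kg$ have density $1+\chi^g\prod_ax_a$ with respect to the uniform law on $\{-1,1\}^K$, and place independent uniform signs at all other times. Any $K-1$ of the special signs are independent and uniform. The strong mixing coefficients therefore satisfy $\alpha(j)\le\chi^g\mathbf 1(j\le g)\le\chi^j$. Yet the cumulant of the special signs equals $\chi^{R/(K-1)}$.

## 4. The gap in the portmanteau test

### 4.1 Testing procedure

The null hypothesis is
$$H_0:\ \mathrm{Cov}\big(\mathbf H(t,u,\mathcal F_0),\mathbf H(t,u,\mathcal F_k)\big)=\mathbf 0\quad\text{for all }k\ge1\text{ and all }t,u.$$
Let $s$ be the number of lags, $M\ge0$ the gap, $\tau$ a bandwidth and $\mathcal K$ a kernel. Write $\mathcal K_i=\mathcal K((i/n-t)/\tau)$ and
$$V_i(t,u)=2\sum_{k=1}^s\sum_{d=M+1}^s\mathcal K_i\mathcal K_{i-d}\,\langle\boldsymbol\epsilon_i,\boldsymbol\epsilon_{i-d}\rangle\langle\boldsymbol\epsilon_{i-k},\boldsymbol\epsilon_{i-k-d}\rangle,\qquad T_M(t,u)=\frac{\sum_iV_i(t,u)}{s\sqrt{n\tau}}.\tag{4.1}$$
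All errors are evaluated at $u$, and terms with an index outside $\{1,\dots,n\}$ are omitted. A hat indicates that the errors are replaced by the residuals $\mathbf X_i(u)-\hat{\boldsymbol\mu}(i/n,u)$.

Put $n_\tau=\lceil n\tau\rceil$. Maxima over $(t,u)$ refer to the grid $nt\in\{n_\tau,\dots,n-n_\tau\}$, $Nu\in\{1,\dots,N\}$. The statistic of BDW, which is $Q_n/\sqrt{s_n}$ in their notation, is
$$\hat T_M=\max_{t,u}|\hat T_M(t,u)|.$$
Their bootstrap uses a window $L$ and independent standard normal multipliers $\omega_j$. With the windows centered at $nt$, as in their Appendix C, one replication is
$$T_M^*=\max_{t,u}\frac{\big|\sum_{|j-nt|\le n_\tau-L}\hat S_j(t,u)\,\omega_j\big|}{\sqrt{n_\tau-L}},\qquad \hat S_j=\frac{\sum_{i=j}^{j+L-1}\hat V_i-\sum_{i=j-L}^{j-1}\hat V_i}{s\sqrt{2L}}.$$
The test rejects if $\hat T_M$ exceeds the empirical $(1-\alpha)$-quantile $\hat r_M$ of the replications.

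We write $U\prec a_n$ if $\mathbb P(|U|>n^\gamma a_n)=O(n^{-\gamma'})$ for all $\gamma,\gamma'>0$, uniformly in any indices. This relation is preserved by maxima over polynomially many variables.

**Assumption 4.1.**

1. The kernel is nonnegative and Lipschitz, is supported on $[-1,1]$, and integrates to one. The tuning parameters are deterministic, with $\tau\to0$, $M+3\le s\le n\tau$ and $1\le L\le n^{1-\varepsilon}\tau$ for some $\varepsilon>0$. Both $N$ and the number of replications grow at most polynomially.
2. On the observation grid, $|\hat{\boldsymbol\mu}(i/n,u)-\boldsymbol\mu(i/n,u)|\prec(s\sqrt{n\tau})^{-1}$.

If $\boldsymbol\mu=0$, the kernel estimate of BDW with bandwidth $b\ge s^2\tau$ satisfies the second condition; see Appendix C.

### 4.2 Selection of the gap

Define
$$M^*=\frac34\,\frac{\log(n\tau/s^2)}{\log(1/\chi)}.$$

**Theorem 4.1.** *Let Assumption 4.1 hold, and fix $\varepsilon>0$ and $\alpha\in(0,1)$.*

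*(i) Suppose that $M\le M^*-\varepsilon\log n$. Let the error coordinates be independent copies of the bounded white noise of Theorem 3.1 with $(q,\nu)=(1,\infty)$. Then $H_0$ holds, but*
$$\mathbb P(\hat T_M>\hat r_M)\to1 .$$

*(ii) Suppose that $M\ge M^*+\varepsilon\log n$. There is $c>0$ such that, for every process satisfying Assumption 2.2 and $H_0$,*
$$\max_{t,u}|\mathbb E\,T_M(t,u)|=O(n^{-c}).$$
*If in addition $s\ge n^\varepsilon$ and $M<M'=O(\log n)$, then, with the same multipliers for both gaps,*
$$|\hat T_M-\hat T_{M'}|+|T_M^*-T_{M'}^*|+|\hat r_M-\hat r_{M'}|\prec n^{-c}.\tag{4.2}$$

**Remark 4.1.** By (4.2), enlarging a logarithmic gap beyond the threshold has no asymptotic effect when $s\ge n^\varepsilon$. Indeed, consider the maximum norm of a centered Gaussian vector of polynomial dimension whose variances are bounded away from zero. It falls in a given interval of length $n^{-c/2}$ with probability $O(n^{-c/2}\sqrt{\log n})$, by Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). Hence, whenever the approximations in Theorems 3.1 and 3.3(i) of BDW hold for $M'$, they also hold for $M$ with the same Gaussian vector. We do not reprove those approximations, and we do not treat the window $M-M^*=o(\log n)$.

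**Remark 4.2.** Take the recommended values $s=\lfloor(\log n)^2/6\rfloor$ and $M=\lfloor(\log n)/5\rfloor$. Take also $\tau\asymp n^{-2/5}$, $b\asymp n^{-1/4}$ and $L\asymp n^{1/5}$, as BDW do after their Theorem 3.3. Then
$$M^*\sim\frac{9\log n}{20\log(1/\chi)},$$
so Theorem 4.1(i) applies for every $\chi>e^{-9/4}$. With these orders, no rule $M=\lfloor c\log n\rfloor$ with a universal constant $c$ is valid for all $\chi\in(0,1)$.

## 5. An extension to cumulants of increasing order

The constants in Theorem 3.2 depend on $K$. The method of cumulants (Saulis and Statulevičius, 1991) requires control of this dependence. Put
$$\mathbf m!=\prod_{x\in\mathbb Z}\big(\#\{a:m_a=x\}\big)!,\qquad \mathcal S_K=\sum_{\mathbf m\in\mathbb Z^K,\ m_1=0}\mathcal C(\mathbf m).$$
BDW show that the corresponding sum is finite for each fixed $K$. Our last result gives its worst-case growth, while retaining every exponent below $1/2$.

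**Theorem 5.1.** *Let Assumption 2.2(1) hold and $0<\theta<1/2$. There is a constant $C$ such that, for all $K\ge2$ and all configurations of order $K$,*
$$\mathcal C(\mathbf m)\le C^KK!\,\mathbf m!\,\chi^{\theta R},\qquad \mathcal S_K\le C^K(K!)^2.$$
*If $\mathbf H$ is bounded, one factor $K!$ can be removed from each bound. Conversely, there is a stationary process satisfying Assumption 2.2 with $\mathcal S_K\ge\chi^{2K}(K!)^2$ for all $K\ge2$.*

## Appendix

Appendix A collects the tools. Appendix B proves the results of Sections 2 and 3, Appendix C proves Theorem 4.1, and Appendix D proves Theorem 5.1. The letters $c$ and $C$ denote positive constants that may change between lines.

## A. Preliminaries

We use the formula
$$\mathrm{Cum}(\xi_1,\dots,\xi_K)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{a\in S}\xi_a,\tag{A.1}$$
where $\pi$ runs over the partitions of $\{1,\dots,K\}$. Cumulants are multilinear, continuous in $L^K$, and additive over independent random vectors. They vanish if their arguments split into two independent groups.

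We also use two published inequalities.

**Finner's inequality** (Finner, 1992). Let $\xi_a$ be a function of the independent variables $(\eta_x)_{x\in I_a}$, with $I_a$ finite and nonempty. If $v_a\ge0$ and $\sum_{a:x\in I_a}v_a\le1$ for every $x$, then
$$\mathbb E\prod_a|\xi_a|\le\prod_a\|\xi_a\|_{1/v_a}.\tag{A.2}$$

**The Carbery–Wright inequality** (Carbery and Wright, 2001). If $P$ is a nonzero polynomial of degree at most $K$ and $\boldsymbol\sigma$ is uniform on a convex body, then
$$\mathbb P\big(|P(\boldsymbol\sigma)|\le x\|P(\boldsymbol\sigma)\|_2\big)\le CKx^{1/K}.$$
All norms on a finite-dimensional space are equivalent. Hence, if $\boldsymbol\sigma$ is uniform on $[1,2]^K$ and some coefficient of $P$ has modulus at least $v>0$, then
$$\mathbb P(|P(\boldsymbol\sigma)|\le xv)\le C_Kx^{1/K}.\tag{A.3}$$

The following covering lemma goes back to Radó (1928).

**Lemma A.1.** *Every finite cover of an interval by closed intervals has a subcover that is the union of two families, each consisting of pairwise disjoint intervals.*

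*Proof.* Take a minimal subcover and order it by left endpoints. Its right endpoints are then increasing too. If two nonconsecutive members met, their union would contain a member between them, contradicting minimality. Split the members by parity. ∎

Finally, for $\xi=H_r(t,u,\mathcal F_m)$ define $\xi^{(0)}=\mathbb E(\xi\mid\eta_m)$ and
$$\xi^{(\ell)}=\mathbb E(\xi\mid\eta_{m-\ell},\dots,\eta_m)-\mathbb E(\xi\mid\eta_{m-\ell+1},\dots,\eta_m),\qquad\ell\ge1.$$
If $\xi\in L^K$, then $\xi=\sum_\ell\xi^{(\ell)}$ in $L^K$ by martingale convergence. For $\ell\ge1$, let $\xi'$ be obtained by resampling $\eta_{m-\ell}$. Then $\xi^{(\ell)}=\mathbb E(\xi-\xi'\mid\eta_{m-\ell},\dots,\eta_m)$. Therefore
$$\|\xi^{(\ell)}\|_q\le\delta_q(\ell)\quad(\ell\ge1),\qquad\|\xi^{(\ell)}\|_\nu\le2\|\xi\|_\nu\quad(\ell\ge0).\tag{A.4}$$

## B. Proofs of Proposition 2.1 and Theorems 3.1 and 3.2

### B.1 Proof of Proposition 2.1

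Let $\boldsymbol\ell$ be connected. If $\ell_K\ge R$, take $y_K=\theta^*$ and all other entries zero. This vector is feasible, so $W\ge\theta^*R$.

If $\ell_K<R$, then $I_1\cap I_K=\emptyset$, so each integer lies in at most $K-1$ intervals. The real intervals $[m_a-\ell_a,m_a]$ cover $[0,R]$. Put $y_a=\theta^*$ on the subcover from Lemma A.1 and $y_a=0$ elsewhere. Each sum in the constraint of (2.1) is at most $(K-1)/\nu+2\kappa\theta^*\le1$. The lengths in the subcover add up to at least $R$, so again $W\ge\theta^*R$.

For equality, first take $\mathbf m=\boldsymbol\ell=(0,\dots,0,R)$. The constraint at $x=0$ gives
$$W\le R\min\{1,(1-K/\nu)/\kappa\}.$$
Next take $\mathbf m=(0,R/2,\dots,R/2,R)$, with $\ell_2=\ell_K=R/2$ and all other lengths zero. The point $R/2$ lies in $I_2,\dots,I_K$, so
$$W\le R\,\frac{1-(K-1)/\nu}{2\kappa}.$$
The smaller of these two bounds is $\theta^*R$. ∎

### B.2 Proof of Theorem 3.1

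**Step 1: the dual program.** Fix a configuration $\mathbf m$ of order $3\le K<\nu$, and a connected $\boldsymbol\ell$ attaining $\Lambda_{q,\nu}(\mathbf m)$. Introduce a multiplier $\lambda_x\ge0$ for the constraint at each $x\in\bigcup_aI_a$, and write $\lambda(I)=\sum_{x\in I}\lambda_x$. The maximum of the Lagrangian of (2.1) over $\mathbf y\in[0,1]^K$ is $\sum_x\lambda_x+\sum_ae_a$, where
$$e_a=\big(\ell_a-\kappa\lambda(I_a)\big)_+-\lambda(I_a)/\nu .$$
By linear programming duality, we can choose the multipliers so that
$$\sum_x\lambda_x+\sum_ae_a=\Lambda_{q,\nu}(\mathbf m).\tag{B.1}$$

**Step 2: one configuration.** Choose a spanning tree of the intersection graph. For each tree edge $f=\{a,b\}$, choose a point $x_f\in I_a\cap I_b$.

Let $\eta_j$ contain a Bernoulli variable $b_j^x$ with mean $\chi^{\lambda_x}$ for each $x$, and a uniform sign $\zeta_j^f$ for each edge. All these variables are independent. Define
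$$Y_i^a=\chi^{e_a}\prod_{x\in I_a}b^x_{i-m_a+x}\prod_{f\ni a}\zeta^f_{i-m_a+x_f},\qquad 1\le a\le K .$$
The variable $Y_i^a$ depends only on $\eta_{i-\ell_a},\dots,\eta_i$. Its norms satisfy
$$\|Y_i^a\|_\nu=\chi^{e_a+\lambda(I_a)/\nu}\le1,\qquad\|Y_i^a\|_q=\chi^{\max\{\ell_a,\kappa\lambda(I_a)\}}\le\chi^{\ell_a}.$$
Its dependence measure at lag $j$ is thus at most $2\chi^{\ell_a}\mathbf 1(j\le\ell_a)\le2\chi^j$.

All product moments of these variables are nonnegative, since a monomial in independent uniform signs has mean $0$ or $1$.

Every nonempty proper subset $S$ of $\{1,\dots,K\}$ has a tree edge with exactly one endpoint in $S$. A sign belonging to this edge occurs exactly once in the product below, so
$$\mathbb E\prod_{a\in S}Y^a_{i_a}=0\quad\text{for all choices of times }i_a.\tag{B.2}$$
Since $K\ge3$, the processes $Y^a$ are centered and mutually uncorrelated. Also $\mathbb E\,Y_i^aY_j^a=0$ for $i\ne j$, because the signs then have different time indices.

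By (A.1) and (B.2), a cumulant containing each of $Y^1,\dots,Y^K$ exactly once equals the corresponding product moment. In particular, it is nonnegative. In $\prod_aY^a_{m_a}$ every sign is squared, and the Bernoulli factors reduce to $\prod_xb^x_x$. Thus (B.1) gives
$$\mathrm{Cum}(Y^1_{m_1},\dots,Y^K_{m_K})=\chi^{\Lambda_{q,\nu}(\mathbf m)}.\tag{B.3}$$

For $\boldsymbol\sigma\in[1,2]^K$, put $Z_i^{\mathbf m}=\sum_a\sigma_aY_i^a$. The cumulant of $Z^{\mathbf m}$ at $\mathbf m$ is a homogeneous polynomial of degree $K$ in $\boldsymbol\sigma$. Its coefficient of $\sigma_1\cdots\sigma_K$ is a sum, over permutations, of nonnegative cumulants. This coefficient is therefore at least (B.3).

**Step 3: all configurations.** Carry out Step 2 for every configuration of every order $3\le K<\nu$. Use independent components of the innovations and separate vectors $\boldsymbol\sigma^{\mathbf m}$. Put
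$$Z_i=\sum_{\mathbf m}w_{\mathbf m}Z_i^{\mathbf m},\qquad w_{\mathbf m}=K^{-1}2^{-K}(R+1)^{-K}.$$
There are at most $(R+1)^{K-2}$ configurations of order $K$ and range $R$, so $\sum_{\mathbf m}Kw_{\mathbf m}<\infty$. The series converges absolutely in $L^\nu$. For every choice of the $\boldsymbol\sigma^{\mathbf m}$, its sum satisfies Assumption 2.1 and has properties 1 and 2.

It remains to prevent cancellation in the cumulants. Draw the $\boldsymbol\sigma^{\mathbf m}$ independently and uniformly, and regard each cumulant as a function of these parameters. Condition on all vectors other than $\boldsymbol\sigma^{\mathbf m}$. By additivity, the cumulant of $Z$ at $\mathbf m$ is a constant plus $w_{\mathbf m}^K$ times the polynomial of Step 2. By (A.3), the event
$$|\mathrm{Cum}(Z_{m_1},\dots,Z_{m_K})|\le(R+1)^{-K^2}w_{\mathbf m}^K\chi^{\Lambda_{q,\nu}(\mathbf m)}$$
has probability at most $C_K(R+1)^{-K}$.

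For fixed $K$, these probabilities are summable over $\mathbf m$. By the Borel–Cantelli lemma, almost surely only finitely many of the events occur for each $K$. By (A.3) again, almost surely none of the cumulants vanishes. Fix a realization of the parameters with both properties, and choose $c_K$ small enough to cover the finitely many exceptions. This proves property 3. ∎

### B.3 Proof of Theorem 3.2

(i) Write $\xi_a=H_{r_a}(t_a,u_a,\mathcal F_{m_a})$. The variable $\xi_a^{(\ell_a)}$ is a function of $(\eta_x)_{x\in I_a}$. By multilinearity and independence,
$$|\mathrm{Cum}(\xi_1,\dots,\xi_K)|\le\sum_{\boldsymbol\ell\text{ connected}}\big|\mathrm{Cum}\big(\xi_1^{(\ell_1)},\dots,\xi_K^{(\ell_K)}\big)\big|.$$
For each $\boldsymbol\ell$, take an optimal $\mathbf y$ in (2.1) and put $v_a=(1-y_a)/\nu+y_a/q$. Interpolation and (A.4) give
$$\|\xi_a^{(\ell_a)}\|_{1/v_a}\le\|\xi_a^{(\ell_a)}\|_\nu^{1-y_a}\|\xi_a^{(\ell_a)}\|_q^{y_a}\le2(A+B)\chi^{\ell_ay_a}.$$
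The constraints in (2.1) allow us to apply (A.2) to every block in (A.1). The term indexed by $\boldsymbol\ell$ is therefore at most $C_K(A+B)^K\chi^{W(\boldsymbol\ell)}$.

Write $\Lambda_0=\Lambda_{q,\nu}(\mathbf m)$ and $y_0=1-K/\nu$. Grouping the terms by $j=\max_a\ell_a$ and using (2.2), we obtain
$$\sum_{\boldsymbol\ell\text{ connected}}\chi^{W(\boldsymbol\ell)}\le\sum_{j\ge0}K(j+1)^{K-1}\chi^{\max(\Lambda_0,\,y_0j)}\le C(\Lambda_0+1)^K\chi^{\Lambda_0}.$$
Since $\Lambda_0\le R$, this proves (i).

(ii) Apply (i) with $q=1$ and $\nu=2K(R+1)$. The exponential moment gives $B\le C\nu$, and $1-K/\nu\ge1/2$. If $\mathbf y$ is feasible for $(1,\infty)$, then $(1-K/\nu)\mathbf y$ is feasible for $(1,\nu)$. Hence
$$\Lambda_{1,\nu}(\mathbf m)\ge(1-K/\nu)\Lambda(\mathbf m)\ge\Lambda(\mathbf m)-1/2 .$$
This proves the first inequality. The second follows from Proposition 2.1 for $K\ge3$, and from $\Lambda(0,R)=R$ for $K=2$. ∎

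## C. Proof of Theorem 4.1

Throughout this appendix, Assumptions 2.2 and 4.1(1) and the null hypothesis hold. For a nonempty set $D\subset\{M+1,\dots,s\}$, a superscript $D$ means that the sum over $d$ in (4.1) is restricted to $D$. All bounds are uniform in $t$ and $u$.

### C.1 Some auxiliary results

**Lemma C.1.** *We have $|\mathbb EV_i^D|\prec\chi^{2M/3}+n^{-1}$.*

*Proof.* Let $\gamma(j)$ be the supremum of the absolute covariances of two error coordinates that are $j$ steps apart and have the same argument $u$. Then $\gamma(0)\le C$. For $j\ge1$, the null hypothesis and Assumption 2.2(2) give $\gamma(j)\le Cj/n$, while Theorem 3.2(ii) gives $\gamma(j)\le C\chi^{j/3}$. Hence $\sum_{j\ge1}\gamma(j)\prec n^{-1}$.

The mean of each product of four coordinates in (4.1) is a cumulant plus three products of covariances. The covariance terms contribute at most
$$C\sum_{k,d=1}^s\{\gamma(k)^2+\gamma(d)^2+\gamma(k+d)\gamma(|k-d|)\}\prec n^{-1}.$$
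For the cumulants, use Theorem 3.2(ii) and (2.4), and group the terms by $j=\max(k,d)>M$. Their contribution is at most
$$C\sum_{j>M}j^9\chi^{2j/3}\prec\chi^{2M/3}+n^{-1}.\qquad∎$$

**Lemma C.2.** *For each fixed $r\ge2$ and every nonempty $J\subset\{1,\dots,n\}$,*
$$\Big\|\sum_{i\in J}(V_i^D-\mathbb EV_i^D)\Big\|_r\le C_r(\log n)^6\sqrt{|J|\,s\,|D|}.$$

*Proof.* Put $h=\lceil(\log n)^2\rceil$, and replace each $\boldsymbol\epsilon_i$ by $\mathbb E(\boldsymbol\epsilon_i\mid\eta_{i-h+1},\dots,\eta_i)$. By (A.4) and interpolation, the error in any fixed $L^r$ norm is smaller than every power of $n^{-1}$. It can therefore be ignored.

Suppose that $U_j$ is $\mathcal F_j$-measurable and $\mathbb E(U_j\mid\mathcal F_{j-g})=0$. Burkholder's inequality on each residue class modulo $g$ gives
$$\Big\|\sum_{j\in J'}U_j\Big\|_r\le C_r\sqrt{g|J'|}\,\max_j\|U_j\|_r.\tag{C.1}$$

Expand the inner products in coordinates, and treat $k\le d$ and $k>d$ separately. Put $a=\min(k,d)$ and $a'=\max(k,d)$. Each term is a bounded deterministic weight times four factors, at times $i$, $i-a$, $i-a'$ and $i-a-a'$. We distinguish four cases.

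1. *$a\ge h$ and $a'-a\ge h$.* Consecutive times are at least $h$ apart, so each factor is centered and independent of the earlier ones. Apply (C.1) to the sum over $a'$, then over $a$, and then over $i$. The result is $O(h^{3/2}\sqrt{|J|s|D|})$.

2. *$a\ge h$ and $a'-a<h$.* There are $O(h|D|)$ such pairs. The factor at time $i$ is centered and independent of the others, so (C.1) gives $O(\sqrt{h|J|})$ for each pair. Now use $|D|\le\sqrt{s|D|}$.

3. *$a<h$ and $a'<2h$.* There are $O(h^2)$ such pairs. Each centered product depends on the last $4h$ innovations, so (C.1) gives $O(\sqrt{h|J|})$ for each pair.

4. *$a<h$ and $a'\ge2h$.* Group the two later factors and the two earlier factors. Each group depends on at most $2h$ consecutive innovations, and has mean $O(h/n)$ under $H_0$. Centering both groups changes the sum, in $L^r$, by $O(h^2|J|s/n)=O(h^2\sqrt{|J|s})$. For each $a$, apply (C.1) with $g=2h$, first over $a'$ and then over $i$. The total is $O(h^2\sqrt{|J|s})$.

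All four contributions are $O(h^3\sqrt{|J|s|D|})$. ∎

The same approximation and (C.1) show that
$$(nb)^{-1}\sum_i\mathcal K((i/n-t)/b)\,\boldsymbol\epsilon_i(u)\prec(nb)^{-1/2}.$$
This proves the assertion after Assumption 4.1.

### C.2 Proof of the theorem

Put
$$\beta_n=\frac{\sqrt{n\tau}}{s}\chi^{2M/3}=\chi^{2(M-M^*)/3}.$$
Since $|\boldsymbol\epsilon_i(u)|\prec1$, Assumption 4.1(2) gives $|\hat V_i^D-V_i^D|\prec|D|/\sqrt{n\tau}$. Replacing errors by residuals thus changes $T^D(t,u)$ and $S_j^D(t,u)$ by terms that are $\prec|D|/s$. Lemmas C.1 and C.2 and Markov's inequality now yield
$$|\hat T^D(t,u)-\mathbb ET^D(t,u)|\prec\sqrt{|D|/s},\qquad|\mathbb ET^D(t,u)|\prec\beta_n+n^{-1/2},\tag{C.2}$$
and
$$|\hat S_j^D(t,u)|\prec\sqrt{|D|/s}+\sqrt{L/(n\tau)}\,(\beta_n+n^{-1/2}).\tag{C.3}$$
Given the data, each bootstrap coordinate is centered Gaussian with variance at most $3\max_j|\hat S_j^D|^2$. There are polynomially many coordinates and replications. The bound (C.3) therefore also holds for the maximum of all replications.

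*Proof of (i).* Take $D=\{M+1,\dots,s\}$. Here $M=O(\log n)$ and $\beta_n\ge n^c$. Let $t=\lfloor n/2\rfloor/n$, $k=\lceil(M+1)/3\rceil$ and $d=3k$, so that $d\in D$.

Every term in $\mathbb ET_M(t,u)$ is nonnegative, by Theorem 3.1(2). We keep only this pair $(k,d)$ and the first coordinate. Since $Z$ is a centered white noise, its fourth moments at distinct times equal its cumulants. Theorem 3.1(3) and (2.4) give
$$\mathbb E(Z_0Z_kZ_{3k}Z_{4k})\ge c(\log n)^{-32}\chi^{2M/3}.$$
Moreover, $\sum_i\mathcal K_i\mathcal K_{i-d}\ge cn\tau$, because $d=o(n\tau)$. Hence
$$\mathbb ET_M(t,u)\ge c\beta_n(\log n)^{-32}.$$
By (C.2), $\hat T_M(t,u)$ differs from this mean by a term that is $\prec1$. By (C.3) and the condition on $L$, we have $\hat r_M\prec1+n^{-c}\beta_n$. The test therefore rejects with probability tending to one.

*Proof of (ii).* Now $\beta_n\le n^{-c}$, so (C.2) gives the bound on the mean. For (4.2), take $D=\{M+1,\dots,M'\}$, for which $|D|/s\prec n^{-\varepsilon}$. At each grid point, the difference of the two statistics is $\hat T^D(t,u)$. The difference of the two bootstrap coordinates is the coordinate formed from $\hat S_j^D$. Both are $\prec n^{-c}$ by (C.2) and (C.3). Maxima and order statistics are Lipschitz in the supremum norm, which proves (4.2). ∎

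## D. Proof of Theorem 5.1

Write $\xi_a=H_{r_a}(t_a,u_a,\mathcal F_{m_a})$. In Steps 1–4 we assume $|\xi_a|\le1$. Centering is not needed.

**Step 1: cells.** Divide $\mathbb Z$ into the cells $\{jh,\dots,(j+1)h-1\}$, $j\in\mathbb Z$. Choose the integer $h$ so large that $\rho=64\chi^{h/2}$ satisfies
$$8\rho\le\min(4/5,\chi^{\theta h}).$$
Let $k_j$ be the number of indices $a$ with $m_a$ in cell $j$. For these indices, take complex numbers with $|z_a|\le r/k_j$, and let $U_j$ be the sum of the corresponding $z_a\xi_a$. Then $|U_j|\le r$. For $i\le j$, put
$$G_{i,j}=\exp\mathbb E(U_j\mid\text{innovations in cells }i,\dots,j).$$
Put $\Delta_{j,j}=G_{j,j}$, and $\Delta_{i,j}=G_{i,j}-G_{i+1,j}$ for $i<j$.

For $r\le1/8$, we have $|G_{i,j}-1|\le1/4$. For $i<j$, (A.4) gives $\|\Delta_{i,j}\|_1\le2rA\chi^{(j-i-1)h}/(1-\chi)$. We can thus fix $r$, depending only on $A$, $\chi$ and $\theta$, such that
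$$|\Delta_{i,j}|\le1,\qquad\|\Delta_{i,j}\|_1\le\chi^{(j-i)h}\qquad(i<j).\tag{D.1}$$

**Step 2: connected terms.** Define $\Xi(g,j)=\mathbb E\prod_{l=g}^jG_{g,l}$ and $\Xi(g,g-1)=1$. Expanding $G_{g,l}=\sum_{i=g}^l\Delta_{i,l}$ gives a sum over maps $\varphi$ with $g\le\varphi(l)\le l$. Each expectation factorizes over the components of $\bigcup_l[\varphi(l),l]$. Separating the last component gives
$$\Xi(g,j)=\sum_{i=g}^j\Xi(g,i-1)\,w(i,j).\tag{D.2}$$
Here $w(i,j)$ is the sum of $\mathbb E\prod_{l=i}^j\Delta_{\varphi(l),l}$ over the maps whose real intervals have union $[i,j]$. Clearly $|w(j,j)-1|\le1/4$. We claim that
$$|w(i,j)|\le\rho^{j-i}\qquad(i<j).\tag{D.3}$$

Group the maps according to their intervals that are maximal under inclusion. These intervals have positive length, cover $[i,j]$, and have strictly increasing left and right endpoints. They are determined by their two sets of endpoints, so there are at most $4^{j-i+1}$ groups.

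Fix a group, and let $l$ not be the right endpoint of a maximal interval. Let $g_l$ be the left endpoint of the first maximal interval ending after $l$. Then $\varphi(l)$ ranges freely over $g_l,\dots,l$, and summing over these values gives $G_{g_l,l}$, which has modulus at most $2$.

By Lemma A.1, the maximal intervals contain a disjoint family of total length at least $(j-i)/2$. The corresponding factors $\Delta$ are independent. Applying (D.1), we obtain
$$|w(i,j)|\le8^{j-i+1}\chi^{h(j-i)/2}\le\rho^{j-i},$$
which is (D.3).

**Step 3: ratios.** Put $Q(g,j)=\Xi(g,j)/\Xi(g,j-1)$. Equation (D.2) becomes
$$Q(g,j)=w(j,j)+\sum_{d=1}^{j-g}w(j-d,j)\prod_{l=j-d}^{j-1}Q(g,l)^{-1}.$$
Since $2\rho\le1/5$, induction on $j$ shows that these ratios are well defined and satisfy $|Q(g,j)-1|\le1/2$.

For $l\ge1$, let $E_l=|Q(g,g+l)-Q(g+1,g+l)|$. Subtracting the two recursions and telescoping the products gives
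$$E_l\le(2\rho)^l+\sum_{d=1}^{l-1}2(2\rho)^d\sum_{e=1}^dE_{l-e}\le(2\rho)^l+3\sum_{e=1}^{l-1}(2\rho)^eE_{l-e}.$$
By induction, $E_l\le4^{l-1}(2\rho)^l$. Consequently, for $g\le0<j$,
$$|\log Q(g,j)-\log Q(1,j)|\le2\sum_{l\ge j}(8\rho)^l\le10\chi^{\theta hj}.\tag{D.4}$$

**Step 4: differentiation.** The time $m_1=0$ lies in cell $0$, and $m_K$ lies in cell $j=\lfloor R/h\rfloor$. For $g\le0$, the function
$$\log\Xi(g,j)=\sum_{l=g}^j\log Q(g,l)$$
is holomorphic on the polydisc of Step 1. It is the cumulant generating function of the conditional expectations of the $\xi_a$ given cells $g,\dots,j$. Its derivative $\partial_{z_1}\cdots\partial_{z_K}$ at zero therefore tends to $\mathrm{Cum}(\xi_1,\dots,\xi_K)$ as $g\to-\infty$.

Only the summand with $l=j$ depends on $z_K$. If $j\ge1$, we may subtract $\log Q(1,j)$, which does not depend on $z_1$, and use (D.4). If $j=0$, we use $|\log Q|\le1$. In both cases, Cauchy's estimate gives
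$$|\mathrm{Cum}(\xi_1,\dots,\xi_K)|\le10\chi^{\theta hj}\prod_{l:\,k_l>0}(k_l/r)^{k_l}\le C^K\,\mathbf m!\,\chi^{\theta R}.\tag{D.5}$$
The last step uses $k^k\le e^kk!$ and the multinomial bound $\prod_lk_l!\le h^K\mathbf m!$. After rescaling, this is the first assertion for bounded filters.

**Step 5: truncation.** In the general case, let $\bar\xi_a$ be $\xi_a$ clipped to $[-T,T]$, where $T=T_0(R+1)$ and $T_0\ge1$. Clipping does not increase $\delta_1$. Apply (D.5) to $\bar\xi_a/T$ with some $\theta'\in(\theta,1/2)$. Since $(R+1)^K\chi^{(\theta'-\theta)R}\le C^KK!$, we obtain
$$|\mathrm{Cum}(\bar\xi_1,\dots,\bar\xi_K)|\le C^KK!\,\mathbf m!\,\chi^{\theta R}.$$

The truncation error is a sum of $K$ cumulants. Each has one argument $\xi_a-\bar\xi_a$, and its other arguments are dominated by the corresponding $|\xi_b|$. In (A.1), a block $S$ contributes at most $C^{|S|}|S|!$, by the exponential moment. By the Cauchy–Schwarz inequality, the block containing $a$ gains the further factor $\mathbb P(|\xi_a|>T)^{1/2}\le Ce^{-t_0T/2}$.

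Counting permutations cut into consecutive segments gives
$$\sum_\pi|\pi|!\prod_{S\in\pi}|S|!=2^{K-1}K!.$$
The truncation error is therefore at most $C^KK!\chi^R$ when $T_0$ is large. This proves the bound for $\mathcal C(\mathbf m)$.

**Step 6: summation.** A multiset of times arises from at most $K!/\mathbf m!$ vectors. For every $x\in(0,1)$, the number of multisets of size $K$ and range $R$ that contain $0$ is at most
$$(R+1)\binom{R+K}{K}\le(R+1)x^{-K}(1-x)^{-R-1}.$$
Choose $x$ with $1-x>\chi^\theta$. Then $\sum_{\mathbf m:\,m_1=0}\mathbf m!\,\chi^{\theta R}\le C^KK!$, which gives both upper bounds for $\mathcal S_K$.

**Step 7: the example.** Let $P_{i,x}$, for $i\in\mathbb Z$ and $x\in\mathbb N$, be independent Poisson variables with means $\chi^{2x}$. Put $\eta_i=(P_{i,x})_x$ and
$$X_i=\sum_{x\ge1}x\sum_{j=0}^{x-1}(P_{i-j,x}-\chi^{2x}).$$
Then $\delta_1(j)\le2\sum_{x>j}x\chi^{2x}=O(\chi^j)$. Moreover,
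$$\log\mathbb Ee^{tX_0}=\sum_xx\chi^{2x}(e^{tx}-1-tx)<\infty\qquad\text{for }|t|<2\log(1/\chi).$$
Thus Assumption 2.2 holds.

Every cumulant of a Poisson variable equals its mean, so all joint cumulants of $X$ are nonnegative. For each $x$, there are $x$ variables $P_{i,x}$ that enter $X_0$. Each contributes $x^K\chi^{2x}$ to the cumulant at $x^{K-1}$ vectors $\mathbf m$ with $m_1=0$. Keeping the term $x=K$ gives
$$\mathcal S_K=\sum_{x\ge1}x^{2K}\chi^{2x}\ge K^{2K}\chi^{2K}\ge\chi^{2K}(K!)^2.\qquad∎$$
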